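\documentclass[prb,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\mathbb E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Painlev\'e transcendents and the exact replica limit\\
of the unitary nonlinear $\sigma$ model on any finite graph}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The fermionic replica $\sigma$ model of the unitary class is shown to yield exact correlation functions on every finite graph, and so on finite lattices of any dimension, at all conductances. Apart from a common factor, each order of its expansion in the conductances is a differential polynomial in one Painlev\'e V transcendent. Integer replica numbers fix this polynomial uniquely. Once the transcendent is continued by an explicit Fredholm determinant, the series converges in the time domain for every real replica number $n$. We prove that its sum is the large-$N$ limit of the true replica partition function of Wegner's $N$-orbital model, taken at the band centre, in the $\sigma$ model scaling, and at energies off the real axis. Negative integers $n$ give the bosonic $\sigma$ model, and $n\to0$ gives the averaged products of Green's functions. As consequences, the eigenvalues converge to a point process, and the limiting averages of local observables have a thermodynamic limit on ${\mathbb Z}^d$.
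\end{abstract}

\maketitle

The replica method \cite{EA} extracts the spectral statistics of a random Hamiltonian $H$ from the behaviour near $n=0$ of
\begin{equation}
\E\left[\det{}^n(is-H)\,\det{}^n(-is-H)\right]=\E\det{}^n(H^2+s^2).
\label{start}
\end{equation}
Field theory supplies this average at integer $n$ only. In the limit of many orbitals it becomes a nonlinear $\sigma$ model, compact for $n>0$ \cite{ELK} and noncompact for $n<0$ \cite{W}. Since the critique of Verbaarschot and Zirnbauer \cite{VZ}, it has been disputed whether these integrals determine anything at $n=0$ beyond perturbation theory, as Efetov's supersymmetric model \cite{Ef} does.

{\it Earlier continuations}.---Two remedies have been developed.

(i) Kamenev and M\'ezard, and Yurkevich and Lerner \cite{KM}, sum over saddle points that break replica symmetry. This applies to spatially extended systems and gives large-frequency asymptotics. Zirnbauer \cite{Z} argued that the continuation involved is uncontrolled, and conjectured that the method agrees with supersymmetry perturbatively.

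(ii) Kanzieper \cite{K} observed that zero-dimensional replica partition functions obey the Toda lattice equation and reduce to Painlev\'e transcendents. There $n$ is a parameter of a differential equation. Assuming that the reduction persists at noninteger $n$, he recovered the Wigner--Dyson correlations at all frequencies. The approach has been extended to supersymmetric and bosonic replicas and to orthogonal symmetry \cite{later}. For a single unitary-invariant random matrix and $n>-1/2$, the Painlev\'e V limit of (\ref{start}) is now a theorem \cite{CIK}.

These exact results rest on the determinantal or Pfaffian structure of zero-dimensional theories, and no such structure is known on a general lattice. We show that the lattice does not need one. {\it The zero-dimensional transcendent continues the unitary $\sigma$ model on every finite graph, and the resulting replica limit is exact.}

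{\it Lattice models and the transcendent}.---Take a graph with $\nu$ sites and conductances $g_{xy}=g_{yx}\ge0$, $x\ne y$. Put $g_{xx}=-\sum_{y\ne x}g_{xy}$ and $\bar g=\sup_x\sum_y|g_{xy}|$. Each site carries $N>\bar g$ orbitals, and $P_x$ projects onto those of $x$. Wegner's model \cite{W} is the centred Gaussian Hermitian matrix with
\begin{equation}
\E\,H_{ij}H_{kl}=\delta_{il}\delta_{jk}\,(4N\delta_{xy}+\lambda g_{xy}),\qquad i\in x,\ j\in y .
\label{model}
\end{equation}
The parameter $\lambda\in[0,1]$ organises the expansion, and its physical value is $1$. At $\lambda=0$ the matrix splits into independent copies of a GUE matrix $h$, whose level density at the origin tends to $1/2\pi$. Up to the unit of energy, this is the $\sigma$ model scaling of Ref.~\cite{SS}.

Write $G(z)=(z-H)^{-1}$, $z_\pm=\pm is$ with $\re s>0$, and $t=2s$. An {\it observable} $O$ is a finite, possibly empty, product of traces
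\begin{equation}
\tr\left[P_{x_1}G(z_{\epsilon_1})\cdots P_{x_\ell}G(z_{\epsilon_\ell})\right],\qquad \epsilon_j=\pm .
\label{trace}
\end{equation}
Let $r$ be the total number of resolvents in $O$. Level correlators and the diffusion propagator are linear combinations of observables.

For an integer $n\neq0$ put $k=|n|$, $\eta={\rm sgn}\,n$ and $\Lambda={\rm diag}(1_k,-1_k)$. Let $Q=U\Lambda U^{-1}$, where $U\in{\rm U}(2k)$ for $n>0$ (fermionic replicas) and $U\in{\rm U}(k,k)$ for $n<0$ (bosonic replicas). For $k\ge r$ the replica $\sigma$ model is
\begin{equation}
\widetilde Z^O_n(s)=\int\prod_x dQ_x\;\widehat O\,
\exp\Big[\frac{\eta s}{2}\sum_x\tr\Lambda Q_x-\frac{\eta\lambda}{8}\sum_{\{x,y\}}g_{xy}\tr(Q_x-Q_y)^2\Big].
\label{sigma}
\end{equation}
To form $\widehat O$, give the $r$ resolvents distinct replica indices $a_j$ with $\Lambda_{a_ja_j}=\epsilon_j$, and replace each trace (\ref{trace}) by
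\begin{equation}
-\eta\,(i\eta/2)^\ell\prod_{j=1}^\ell (Q_{x_j})_{a_ja_{j-1}},\qquad a_0=a_\ell .
\label{dict}
\end{equation}

For real $n$ let $A_s$ be the operator on $L^2(0,\infty)$ with kernel
\begin{equation}
A_s(u,u')=\frac1{2\pi i}\int_\gamma\Big(\frac{1+p}{1-p}\Big)^n e^{-p(s+u+u')}\,dp ,
\label{kernel}
\end{equation}
where $\gamma$ runs clockwise around $[1,\infty)$ at distance $1/2$. Define
\begin{equation}
D_n(t)=\det(1-A_s^2),\qquad \tau_n(s)=e^{ns}\,t^{-n^2}D_n(t),\qquad \sigma_n(t)=t\,\frac{d}{dt}\ln D_n(t).
\label{tau}
\end{equation}
The determinant is entire in $n$ and tends to $1$ as $t\to\infty$. We shall see that it is positive for $t>0$, and that $\sigma_n$ solves the Painlev\'e V equation of Ref.~\cite{K},
\begin{equation}
(t\sigma'')^2=(\sigma-t\sigma')\left[\sigma-t\sigma'+4\sigma'(\sigma'+n)\right].
\label{PV}
\end{equation}
By (\ref{kernel}), $\sigma_n\equiv0$ for $n=0,-1,-2,\dots$, and $\sigma_n=n^2E_2(t)+{\cal O}(n^3)$, where $E_2$ is the exponential integral.

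We normalise the invariant measure $dQ$ so that the one-site integral (\ref{sigma}) with $O=1$ and $s=1$ equals $\tau_n(1)$. The true partition function is normalised in the same way:
\begin{equation}
Z^O_{n,N}(s)=c_N^{-\nu}\,\E\left[\det{}^n(H^2+s^2)\,O\right],\qquad c_N=\frac{\E\det^n(h^2+1)}{\tau_n(1)} .
\label{true}
\end{equation}
The principal power is taken for each eigenvalue of $H^2+s^2$. Note that $c_N=1$ at $n=0$.

{\it Exact replica limit}.---Let ${\cal R}$ be the ring of polynomials in $t^{\pm1},\sigma,\sigma',\sigma''$ with coefficients rational in $n$, taken modulo (\ref{PV}). For $p\in{\cal R}$ let $p[n]$ be the function of $t$ obtained by substituting $\sigma_n$ for $\sigma$.

{\bf Theorem.} {\it Fix a finite graph, its conductances, and an observable $O$.}

(i) {\it For each $m\ge0$ there is exactly one $p_m\in{\cal R}$ such that, for $s>0$ and all sufficiently large positive integers $n$,}
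\begin{equation}
\partial_\lambda^m\widetilde Z^O_n(s)\big|_{\lambda=0}=\tau_n(s)^\nu\,p_m[n](2s).
\label{red}
\end{equation}

(ii) {\it For every real $n$ the right side of (\ref{red}) is defined (at integers, as a limit in $n$) and extends to a holomorphic function $Z_m(s)$ on $\re s>0$. The functions}
\begin{equation}
f_m(\theta)=\frac1{2\pi i}\int_{\re s=a}e^{s\theta-n\nu s}\,Z_m(s)\,\frac{ds}{s^2},\qquad\theta\ge0,
\label{fm}
\end{equation}
{\it do not depend on $a>0$. The series and the integral in}
\begin{equation}
Z^O_n(s)=s^2e^{n\nu s}\int_0^\infty d\theta\,e^{-s\theta}\sum_{m=0}^\infty\frac{f_m(\theta)}{m!}
\label{sum}
\end{equation}
{\it converge for $\re s>0$, and the result is continuous in $n$.}

(iii) {\it At $\lambda=1$, $Z^O_{n,N}(s)\to Z^O_n(s)$ as $N\to\infty$, for every real $n$ and $\re s>0$. In particular,}
\begin{equation}
\lim_{n\to0}Z^O_n(s)=\lim_{N\to\infty}\E\,O .
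\label{replim}
\end{equation}

(iv) {\it For every integer $n\ne0$ with $|n|\ge r$, of either sign, $Z^O_n$ equals the $\sigma$ model (\ref{sigma}) at $\lambda=1$.}

Thus (\ref{sum}) is built from the compact integrals at integer $n$ and one further ingredient, the function (\ref{tau}). That ingredient is the same for all graphs and observables. Nothing is assumed about the size of the conductances or of $s$.

For example, on one site the observable $\tr G(z_+)\tr G(z_-)$ has
\begin{equation}
p_0=\Big(\frac12+\frac{\sigma-n^2}{nt}\Big)^2+\frac{n^2-\sigma+t\sigma'}{n^2t^2}
\;\longrightarrow\;\frac14+\frac{1-e^{-t}}{t^2}\qquad(n\to0),
\label{example}
\end{equation}
which is the Wigner--Dyson result. On a box in ${\mathbb Z}^d$, M.~and T.~Shcherbina \cite{SS} identified the right side of (\ref{replim}) for this two-point function with Efetov's supersymmetric integral. For it, fermionic replicas and supersymmetry therefore agree nonperturbatively in every dimension.

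The proof has three stages. We first reduce all one-site averages at real $n$ to $\sigma_n$. We then show that, in the time domain, the coupled system is the sum of its Taylor series in $\lambda$. Finally we return to integer $n$.

{\it Green's functions under a replica weight}.---Put $T_x(z)=\tr P_xG(z)$. For $\im z>0$ let $\mu(z)$ and $\tilde\mu(z)$ be the roots of $X^2-zX/4N+1/4$, with $\im\mu<0<\im\tilde\mu$. Extend both to $\im z<0$ by conjugation. Then $|\mu|\le1/2\le|\tilde\mu|$, and $\mu(z)\to\mp i/2$ as $N\to\infty$ for $\pm\im z>0$.

{\bf Lemma 1.} {\it Let $z_1,\dots,z_q$ satisfy $a_j=\im z_j\ge a_0>0$ and $|\re z_j|\le\max(N,a_j)$. Assume that $\nu=1$ or that all $a_j$ are equal. Weight the law of $H$ by $\Omega=\prod_j|\det(z_j-H)|^{2n_j}$, with real $n_j$ (zero allowed), and normalise it. For integers $p\ge1$ and $N\ge N_0$, the $L^{2p}$ norm of this law satisfies}
\begin{equation}
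\|T_x(z_j)-\mu(z_j)\|_{2p}\le C\sqrt p\,\big(a_j^{-1}+\bar g/N\big).
\label{local}
\end{equation}
{\it Here $C$ and $N_0$ depend only on $a_0$, $q$ and upper bounds for $|n_j|$ and $\bar g$.}

{\it Proof.} We insert high powers into a loop equation, as Bourgade, Mody and Pain do for $\beta$ ensembles \cite{BMP}. Let $z=z_j$, $a=a_j$, $\Delta=T_x(z)-\mu(z)$ and $\Theta=T_x(z)-\tilde\mu(z)$. Gaussian integration by parts in $zT_x-N=\tr P_xHG$ gives, for a test function $\Phi$,
\begin{equation}
\E[\Delta\Theta\,\Phi]=-\frac\lambda{4N}\sum_yg_{xy}\E[T_xT_y\Phi]-\E[\delta\Phi].
\label{loop}
\end{equation}
Here $\delta$ is the derivative with respect to $H$ in the complex direction $MG(z)P_x$, where $M=P_x+(\lambda/4N)\sum_yg_{xy}P_y$ has norm at most $2$.

Write $2\tilde\mu=\varrho e^{i\phi}$, so that $z/2N=(\varrho+\varrho^{-1})\cos\phi+i(\varrho-\varrho^{-1})\sin\phi$. The condition on $\re z$ forces $\pi/4\le\phi\le3\pi/4$. Since $\im T_x\le0$, it follows that $|\Theta|\ge c(1+|T_x(z)|)$.

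The squared Hilbert--Schmidt norm of $G(z)P_x$ is $|\im T_x(z)|/a$. Hence
\[
|\delta T_x(z)|+|\delta T_x(\bar z)|\le\frac{C|T_x(z)|}{a^2},\qquad
|\delta\ln\det(z'-H)|=|\tr G(z')MG(z)P_x|\le C\,\frac{|T_x(z)|+|T_x(z')|}{a}
\]
for $z'\in\{z_l,\bar z_l\}$. The last bound follows from the Schwarz inequality if $a_l\ge a/2$. Otherwise $\nu=1$ and $M=1$, and it follows from the resolvent identity.

Choose $\Phi=\Omega\Delta^{p-1}\bar\Delta^p/\Theta$. With $\langle\cdot\rangle$ the weighted average, (\ref{loop}) yields
\[
\langle|\Delta|^{2p}\rangle\le C\Big\langle|\Delta|^{2p-1}\Big[\frac1N\sum_y|g_{xy}T_y(z)|
+\frac{\sum_l|T_x(z_l)|}{a\,(1+|T_x(z)|)}\Big]\Big\rangle+\frac{Cp}{a^2}\langle|\Delta|^{2p-2}\rangle .
\]
Let $Y$ be the maximum of $\|\Delta\|_{2p}$ over $x$ and $j$. Cancel one factor $|\Delta|$ against $1+|T_x(z)|$ and apply H\"older's inequality. This gives $Y^2\le C(\bar gY^2/N+Y+p)$, so $Y\le C\sqrt p$ for $N\ge N_0$. Now use the same inequality with $1+|T_x(z)|$ replaced by $1$. It gives $\|\Delta\|_{2p}^2\le C\sqrt p\,(a^{-1}+\bar g/N)\|\Delta\|_{2p}+Cp/a^2$, which implies (\ref{local}). $\square$

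{\it A single site}.---Let $\xi(z)=\det(z-h)$ and $W=\xi'/\xi$. We consider products $F=\prod_j\xi(z_j)/\xi(w_j)$ with $z_j\in{\mathbb C}$ and $w_j\notin{\mathbb R}$. Their derivatives include all products of $W$ and its derivatives. Covariances are taken without complex conjugation.

{\bf Lemma 2.} {\it Let $n$ be real and $\im z_0>0$. The average of $F$ with weight $|\xi(z_0)|^{2n}$ has a limit $\langle F\rangle$ as $N\to\infty$, locally uniformly in $z_j,w_j$. The limit is continuous in $n$ and satisfies}
\begin{equation}
\sum_j(\partial_{z_j}+\partial_{w_j})\langle F\rangle+n\big\langle F\,[W(z_0)+W(\bar z_0)]\big\rangle=0 .
\label{ward}
\end{equation}
{\it Moreover, $\tau_n>0$ on $(0,\infty)$, and $c_N^{-1}\E|\xi(z_0)|^{2n}\to\tau_n(\im z_0)$.}

{\it Proof.} Let $\langle\cdot\rangle_{N,L}$ be the average with the regularised weight $\Omega=|\xi(z_0)/\xi(iL)|^{2n}$. At fixed $N$, the limit $L\to\infty$ restores the original average. From $|1+u|\le\exp(\re u+|u|^2/2)$ we get
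\begin{equation}
|\xi(z)/\xi(w)|\le\exp\Big[\Big(|z-w|+\frac{|z-w|^2}{2|\im w|}\Big)|W(w)|\Big].
\label{ratio}
\end{equation}
By Lemma 1, all moments of $F$ are therefore bounded uniformly in $N$ and $L\ge1$, and locally uniformly in $n$ and the points. By Vitali's theorem it suffices to treat nonreal $z_j$.

We first show that the regulator can be removed uniformly in $N$. We have
\begin{equation}
\partial_L\langle F\rangle_{N,L}=-in\Cov\big(F,\,W(iL)-W(-iL)\big).
\label{dL}
\end{equation}
Use (\ref{loop}) at the point $\zeta=\pm iL$, once with $\Phi=\Omega F$ and once with $\Phi=\Omega$. The result is
\[
\Cov(F,\Delta\Theta)=-\langle F\,\delta\ln F\rangle_{N,L}-\Cov(F,\delta\ln\Omega),\qquad
\delta\ln\xi(z)=\frac{W(\zeta)-W(z)}{\zeta-z}.
\]
By (\ref{local}), $\delta\ln\xi(z)=[\mu(\zeta)-W(z)]/\zeta+{\cal O}(L^{-2})$ in mean square for fixed $z$. For $z=\pm\zeta$ the same quantity is nonrandom up to ${\cal O}(L^{-2})$; at $z=\zeta$ this uses Cauchy's estimate on a circle of radius $L/2$. The terms $\mu(\zeta)/\zeta$ cancel in $\delta\ln F$, and nonrandom terms drop out of the covariance. Hence $\Cov(F,\Delta\Theta)=\kappa/\zeta+{\cal O}(L^{-2})$, with the same $\kappa$ for both signs of $\zeta$.

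Now $\Delta\Theta=(\mu-\tilde\mu)\Delta+\Delta^2$, and $|\mu-\tilde\mu|\ge1$ on the imaginary axis. So
\[
\Cov(F,W(\zeta))=\frac{\kappa}{\zeta\,[\mu(\zeta)-\tilde\mu(\zeta)]}+{\cal O}(L^{-2}).
\]
The denominator is even in $\zeta$, so the leading term cancels in (\ref{dL}). Therefore
\begin{equation}
\langle F\rangle_{N,\infty}=\langle F\rangle_{N,L}+{\cal O}(1/L),
\label{uniform}
\end{equation}
uniformly in $N$ and locally uniformly in $n$.

Next fix $L$. By Theorem 1.6 of Ref.~\cite{CHNNR}, $\xi(z)/\xi(0)$ converges in law, locally uniformly, to $\lim_{B\to\infty}\prod_{|y|\le B}(1-z/y)$. Here $y$ runs over the sine process of density $1/2\pi$. The bound (\ref{ratio}) and Lemma 1 give uniform integrability. Thus $\langle F\rangle_{N,L}$ converges to the corresponding sine process average, which is continuous in $n$. With (\ref{uniform}), this proves the existence and continuity of $\langle F\rangle$.

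The sine process is stationary, and a bounded shift of the cutoff changes a ratio of two such products by $1+o(1)$ in probability. So its average of $\Omega F$ is unchanged when all points, including $z_0$ and $iL$, are shifted by a real number. Differentiating gives (\ref{ward}) with the extra term $-n\langle F[W(iL)+W(-iL)]\rangle$. This term is ${\cal O}(1/L)$ by (\ref{local}), and (\ref{ward}) follows.

For $z_0=is$, the sine process average of $\Omega$ is the Wiener--Hopf determinant on $[0,1]$ with symbol $[(y^2+s^2)/(y^2+L^2)]^n$. This symbol is positive. Its difference from $1$ is integrable and has an exponentially decaying Fourier transform. The Borodin--Okounkov identity, in the form of Basor and Chen \cite{BC}, therefore evaluates the determinant as
\[
e^{n(s-L)}\Big[\frac{(s+L)^2}{4sL}\Big]^{n^2}\det(1-A_{s,L}^2).
\]
Here $A_{s,L}$ is (\ref{kernel}) with the extra factor $[(L-sp)/(L+sp)]^n$ in the integrand. On $\gamma$ this factor tends to $1$ and is bounded by $C(1+|p|)^{|n|}$, so $A_{s,L}\to A_s$ in Hilbert--Schmidt norm. After division by $e^{-nL}(L/2)^{n^2}$, the determinant tends to $\tau_n(s)$.

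The derivative $\partial_s\ln\E\,\Omega=in\langle W(is)-W(-is)\rangle_{N,L}$ is locally bounded, and its limits in $N$ and $L$ commute by (\ref{uniform}). Integrate it between two values of $s$. Since $\tau_n(s)>0$ for large $s$, we obtain $\tau_n>0$ everywhere and $c_N^{-1}\E|\xi(is)|^{2n}\to\tau_n(s)$. Finally, the derivative of $\ln\E|\xi(z_0)|^{2n}$ in $\re z_0$ is locally bounded, and it tends to zero by (\ref{ward}) with $F=1$. $\square$

{\it Painlev\'e reduction at real $n$}.---From now on $z_0=z_+=is$ with $s>0$. We pass from translation invariance to a linear system in the spirit of Ref.~\cite{JMMS}, using the rank-one projectors of Berg\`ere and Eynard \cite{BE}. Joint moments of characteristic polynomials have related Painlev\'e representations \cite{AGKW}.

{\bf Lemma 3.} {\it The function $\sigma_n$ solves (\ref{PV}). For every monomial in the derivatives $W^{(j)}(z_\pm)$, $j\ge0$, there is a $p\in{\cal R}$ such that the average of the monomial is $p[n](t)$ for all real $n$. The coefficients of $p$ have poles only at integers, where $p[n]$ is understood as a limit.}

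{\it Proof.} Put $R(z,w)=\langle\xi(z)/\xi(w)\rangle$. At finite $N$ the weighted eigenvalues form an orthogonal polynomial ensemble. For every such ensemble \cite{FS},
\begin{equation}
\Big\langle\prod_j\frac{\xi(z_j)}{\xi(w_j)}\Big\rangle
=\det\Big[\frac{R(z_i,w_j)}{z_i-w_j}\Big]\Big/\det\Big[\frac1{z_i-w_j}\Big],
\label{fay}
\end{equation}
and $R$ is a $2\times2$ determinant of orthogonal polynomials in $z$ and their Cauchy transforms in $w$. So the kernel $R$ has rank at most $2$. Both properties survive the limit. Write $R(z,w)=u(w)v(z)$, with a holomorphic row $u$ and column $v$ whose components are linearly independent. Since $R(z,z)=1$, the matrix $\Pi(z)=v(z)u(z)$ is a projector of rank one. Put $\Pi_\pm=\Pi(z_\pm)$.

Differentiating the $2\times2$ case of (\ref{fay}) gives
\begin{align}
\Cov\Big(\frac{\xi(z)}{\xi(w)},W(\zeta)\Big)&=\Big(\frac1{z-\zeta}-\frac1{w-\zeta}\Big)\,u(w)\,[1-\Pi(\zeta)]\,v(z),
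\label{cov}\\
\Cov(W(z),W(\zeta))&=\frac{\tr\Pi(z)\Pi(\zeta)-1}{(z-\zeta)^2}.
\label{W2}
\end{align}
Insert (\ref{cov}) into (\ref{ward}), using $n\langle W(z_+)+W(z_-)\rangle=0$. The variables separate:
\[
u(w)\Big[v'(z)+n\sum_\pm\frac{1-\Pi_\pm}{z-z_\pm}\,v(z)\Big]
=-\Big[u'(w)-u(w)\,n\sum_\pm\frac{1-\Pi_\pm}{w-z_\pm}\Big]v(z).
\]
By linear independence there is a constant matrix $B$ such that
\begin{equation}
v'={\cal A}v,\qquad u'=-u{\cal A},\qquad {\cal A}(z)=B-n\sum_\pm\frac{1-\Pi_\pm}{z-z_\pm}.
\label{lax}
\end{equation}
In particular $\Pi'=[{\cal A},\Pi]$ and $\langle W\rangle=uv'=\tr\Pi{\cal A}$.

As $z\to\pm i\infty$, Lemma 1 gives $\langle W(z)\rangle\to\mp i/2$ and $\Cov(W(z),W(z))\to0$. If $R$ had rank $1$, then $\langle W\rangle$ would equal $B$ in both half-planes. So the rank is $2$. In a basis where $\Pi(z)={\rm diag}(1,0)$, Eq.~(\ref{W2}) gives
\[
\Cov(W(z),W(z))=-\tfrac12\tr\Pi'^2={\cal A}_{12}{\cal A}_{21}=-\det\big({\cal A}-\langle W\rangle\big).
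\]
Letting $z\to\pm i\infty$ shows that $B$ has eigenvalues $\pm i/2$.

Thus $S_0=2iB$ and $S_\pm=2\Pi_\pm-1$ are traceless $2\times2$ involutions. Their invariants are
\[
\alpha_\pm=\tfrac12\tr S_0S_\pm,\qquad\chi=\tfrac12\tr S_+S_-,\qquad\omega=\tr S_0[S_+,S_-].
\]
We express them through $\sigma=\sigma_n$. From $\langle W\rangle=\tr\Pi{\cal A}$ we find $\langle W(z_\pm)\rangle=-i\alpha_\pm/2\mp n(1-\chi)/(2it)$. These two values are opposite, by the symmetry $h\to-h$. Hence $\alpha_+=-\alpha_-=\alpha$.

The identity $\partial_s\langle F\rangle=in\Cov(F,W(z_+)-W(z_-))$ passes to the limit $N\to\infty$ by the moment bounds. Combined with (\ref{ward}) for $W(z)$ in place of $F$, it gives $\frac{d}{ds}\langle W(z_+)\rangle=-2in\Cov(W(z_+),W(z_-))$. Therefore
\begin{equation}
\partial_t\ln\tau_n=in\langle W(z_+)\rangle=\frac{n\alpha}2-\frac{n^2(1-\chi)}{2t},\qquad
\partial_t^2\ln\tau_n=\frac{n^2(1-\chi)}{2t^2}.
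\label{dtau}
\end{equation}
The same identity, together with (\ref{cov}) and (\ref{lax}), gives
\[
\frac d{ds}R(z_\pm,z_\mp)=\pm u(z_\mp)\Big[2iB+\frac ns(\Pi_--\Pi_+)\Big]v(z_\pm).
\]
Since $R(z_+,z_-)R(z_-,z_+)=(1+\chi)/2$, it follows that $d\chi/dt=2i\tr B[\Pi_+,\Pi_-]=\omega/4$. Comparison of (\ref{dtau}) with (\ref{tau}) now yields, for $n\ne0$,
\begin{equation}
\alpha=1+\frac{2\sigma'}n,\qquad\chi=-1+\frac{2(\sigma-t\sigma')}{n^2},\qquad\omega=-\frac{8t\sigma''}{n^2}.
\label{inv}
\end{equation}
Expand $S_0,S_\pm$ in Pauli matrices. Then $\omega/4i$ is the triple product of three vectors, and its square is their Gram determinant:
\[
\omega^2=-16(1+\chi)(1-\chi-2\alpha^2).
\]
By (\ref{inv}), this is (\ref{PV}).

Now let $n\notin{\mathbb Z}$ and expand $\Pi(z)=\sum_j\Pi_j(z-z_\pm)^j$. The equation $\Pi'=[{\cal A},\Pi]$ expresses $(j-n\,{\rm ad})\Pi_j$ through lower coefficients, where ${\rm ad}=[\Pi_\pm,\cdot\,]$. Since ${\rm ad}^3={\rm ad}$,
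\[
(j-n\,{\rm ad})^{-1}=\frac1j+\frac{n\,{\rm ad}}{j^2-n^2}+\frac{n^2\,{\rm ad}^2}{j(j^2-n^2)} .
\]
So each $\Pi_j$ is a fixed noncommutative polynomial in $S_0,S_\pm$. Its coefficients are polynomial in $1/t$ and rational in $n$, with poles only at nonzero integers. By the Pauli algebra, the trace of any word in $S_0,S_\pm$ is a fixed polynomial in $\alpha,\chi,\omega$.

Multiply row $j$ of both determinants in (\ref{fay}) by $z_j-w_j$, and differentiate once in every $z_j$ at $z_j=w_j$. This writes $\langle\prod_jW(w_j)\rangle$ as a fixed polynomial in $(w_i-w_j)^{-1}$, in $\tr\Pi(w_j){\cal A}(w_j)$, and in traces of products of the $\Pi(w_j)$. Clear the denominators by a power of the Vandermonde determinant, and expand each $w_j$ around $z_+$ or $z_-$. By (\ref{inv}), the Taylor coefficients of the product lie in ${\cal R}$.

It remains to divide by the Vandermonde factors. A factor joining the two centres is a power series invertible over ${\mathbb C}[t^{\pm1}]$. The other factors form a homogeneous polynomial with constant coefficients, and multiplication by it has a fixed linear left inverse in each degree. This proves the claim for $n\notin{\mathbb Z}$. Continuity in $n$ gives the rest. $\square$

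{\it Summation in the time domain}.---We now prove (ii) and (iii), for elements $p_m$ constructed from the Hamiltonian. They will be matched with (\ref{red}) afterwards. With $\partial_{ij}=\partial/\partial H_{ij}$, the Gaussian law (\ref{model}) obeys
\begin{equation}
\partial_\lambda\E\Phi=\E{\cal L}\Phi,\qquad{\cal L}=\frac12\sum_{x,y}g_{xy}\sum_{i\in x,\,j\in y}\partial_{ij}\partial_{ji}.
\label{heat}
\end{equation}
Take $\Phi=\det^n(H^2+s^2)\,O$ and put $K=r+2m$. A derivative $\partial_{ij}$ either inserts the matrix unit $e_{ij}$ into an existing trace, through $G\mapsto Ge_{ij}G$, or creates a new factor $-n\sum_\pm\tr e_{ij}G(z_\pm)$.

After $2m$ derivatives, each term is labelled by a permutation $\pi$ of $K$ symbols, namely the $r$ projectors and the $2m$ matrix units. The cycles of $\pi$ are the traces. A given $\pi$ occurs at most once, apart from the choice of sign in each new trace. Its coefficients therefore have total modulus at most $(1+2|n|)^{2m}$.

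Let $\iota$ be the involution that exchanges each $e_{ij}$ with its partner $e_{ji}$. Summing over $i\in x$ and $j\in y$ joins the resolvent entering either unit to the resolvent leaving the other, through $P_x$ or $P_y$. The term labelled $\pi$ thus becomes an observable with $K$ resolvents, whose traces are the cycles of $\iota\pi$. The coefficients are polynomials in $n$ and do not depend on $N$. This expansion has two consequences.

(a) Let $\lambda=0$ and $s>0$. The sites are independent under the weight. A trace vanishes unless all its sites coincide. In that case partial fractions reduce it to a combination of the $W^{(j)}(z_\pm)$ of that site, with coefficients in ${\mathbb C}[1/t]$. By Lemmas 2 and 3 there is a $p_m\in{\cal R}$ such that, for all real $n$,
\begin{equation}
\lim_{N\to\infty}\partial_\lambda^mZ^O_{n,N}(s)\big|_{\lambda=0}=\tau_n(s)^\nu\,p_m[n](2s)=Z_m(s).
\label{coef}
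\end{equation}

(b) Let $\lambda\in[0,1]$ and $a=\re s\ge a_0$. The Hilbert--Schmidt identity used in Lemma 1 bounds the trace (\ref{trace}) by $a^{1-\ell}\max_\pm|T_{x_1}(z_\pm)|$. Apply Lemma 1 to the weight $\Omega=|\det(H^2+s^2)|^n$, whose points $z_+$ and $\bar z_-$ have equal imaginary parts. By H\"older's inequality, an observable with $K$ resolvents and $c$ traces has weighted mean modulus at most $X^ca^{c-K}$, where $X=1+C\sqrt K(a^{-1}+\bar g/N)$.

Write $c(\pi)$ for the number of cycles of $\pi$. Since $\pi\mapsto\iota\pi$ is a bijection,
\begin{equation}
\sum_\pi X^{c(\iota\pi)}a^{c(\iota\pi)-K}=\prod_{j=0}^{K-1}\Big(X+\frac ja\Big).
\label{cycles}
\end{equation}
The sums over sites contribute at most $(\nu\bar g)^m$. Hence $|\partial_\lambda^m\E\Phi|\le C^K(X+K/a)^K\,\E\,\Omega$.

The same computation for $\Omega$ itself, a product of four powers of determinants, gives $|\partial_\lambda\ln\E\,\Omega|\le C$. At $\lambda=0$, the Schwarz inequality and Lemma 2 give $\limsup c_N^{-\nu}\E\,\Omega\le\tau_n(a)^\nu\le Ce^{n\nu a}$. Consequently
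\begin{equation}
\limsup_{N\to\infty}\big|e^{-n\nu s}\,\partial_\lambda^mZ^O_{n,N}(s)\big|\le C^{K+1}(1+K/a)^K .
\label{key}
\end{equation}
The constant $C$ is independent of $m$, $\lambda$, $\im s$ and $a\ge a_0$, and is locally uniform in $n$.

For each $m$, these estimates also bound $\partial_\lambda^mZ^O_{n,N}$ uniformly in $\lambda$ and in large $N$, locally in $s$. By the theorems of Montel and Arzel\`a--Ascoli, every subsequence has a further subsequence that converges with all $\lambda$ derivatives. Its limit $Z(s,\lambda)$ is holomorphic in $s$ and obeys (\ref{key}). By (\ref{coef}), $\partial_\lambda^mZ(s,0)$ is the holomorphic extension of $Z_m$.

Define $f(\theta,\lambda)$ by (\ref{fm}), with $Z(s,\lambda)$ in place of $Z_m$. By (\ref{key}), $f$ does not depend on $a$, vanishes for $\theta\le0$, and is ${\cal O}(e^{a\theta})$ for every $a>0$. Its Laplace transform is $s^{-2}e^{-n\nu s}Z$. {\it The contour may be chosen separately for each derivative.} Taking $a=K+1$ removes the factorial growth in (\ref{key}) and leaves
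\begin{equation}
|\partial_\lambda^mf(\theta,\lambda)|\le(2Ce^\theta)^{r+2m+1},\qquad0\le\lambda\le1 .
\label{entire}
\end{equation}
Taylor's theorem now gives $f(\theta,1)=\sum_mf_m(\theta)/m!$. So every subsequential limit equals (\ref{sum}), and the whole sequence converges.

Each $Z_m(s)$ is continuous in $n$, by Lemma 2 for $s>0$ and by Vitali's theorem for $\re s>0$. Dominated convergence carries this over to (\ref{sum}). This proves (ii) and (iii).

{\it Integer replicas revisited}.---Let $n=\eta k$, with $k\ge\max(r,1)$, and let $s>0$. For $2k\times2k$ matrices $J_x$ close to $is\Lambda$, put
\[
\Psi(J)=\det\Big(\sum_xJ_x\otimes P_x-1\otimes H\Big)^{\eta}.
\]
To each trace (\ref{trace}) assign the operator $\eta(-1)^{\ell-1}\prod_j\partial/\partial(J_{x_j})_{a_{j-1}a_j}$, and let $\partial_O$ be the product of these operators. Expand $\ln\Psi$ around $J_x=is\Lambda$. Because the replica indices are distinct, only the complete cycles contribute. So $\partial_O\Psi=\det^n(H^2+s^2)\,O$ at that point.

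For any invertible matrix $M$, the derivative $\partial^2\det^\eta M/\partial M_{ab}\partial M_{cd}$ is multiplied by $-\eta$ when $b$ and $d$ are exchanged. Hence
\begin{equation}
{\cal L}\Psi={\cal L}_J\Psi,\qquad
{\cal L}_J=-\frac\eta2\sum_{x,y}g_{xy}\sum_{a,b}\frac{\partial^2}{\partial(J_x)_{ab}\,\partial(J_y)_{ba}} .
\label{dual}
\end{equation}
The operators ${\cal L}$, ${\cal L}_J$ and $\partial_O$ commute, so ${\cal L}^m\partial_O\Psi={\cal L}_J^m\partial_O\Psi$.

At $\lambda=0$ the average of $\Psi$ factorises over the sites. For one site we use the known bulk asymptotics of products of GUE characteristic polynomials and of their inverses \cite{BH}:
\begin{equation}
c_N^{-1}\,\E\det(J\otimes1-1\otimes h)^\eta\;\longrightarrow\;\int dQ\,e^{-i\eta\tr JQ/2}.
\label{HCIZ}
\end{equation}
The references give this up to a $J$-independent normalisation, for diagonal $J$ with distinct entries. The entries are real if $\eta=1$. If $\eta=-1$, the first $k$ lie in the upper half-plane and the others in the lower one. Lemma 2 makes the convergence locally uniform in complex entries, and the value $J=i\Lambda$ fixes the normalisation. Near $is\Lambda$ both sides depend only on the eigenvalues of $J$. So (\ref{HCIZ}) holds there with all derivatives.

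Under the integral, $\partial/\partial J_{ab}$ becomes $-i\eta Q_{ba}/2$. Thus $\partial_O$ becomes $\widehat O$, and ${\cal L}_J$ becomes
\[
I=\frac\eta8\sum_{x,y}g_{xy}\tr Q_xQ_y=-\frac\eta8\sum_{\{x,y\}}g_{xy}\tr(Q_x-Q_y)^2\le0 .
\]
Comparing with (\ref{coef}), we find
\[
Z_m(s)=e^{n\nu s}\int\prod_xdQ_x\,\widehat O\,I^me^{-sV},\qquad V=\eta\sum_x\Big(k-\frac12\tr\Lambda Q_x\Big)\ge0 .
\]
This proves (\ref{red}). It also shows that $f_m(\theta)=\int_{V\le\theta}\prod_xdQ_x\,(\theta-V)\,\widehat O\,I^m$. The domain $V\le\theta$ is compact for either sign of $n$. We may therefore sum over $m$ under the integral, and (\ref{sum}) becomes (\ref{sigma}). This proves (iv).

{\it Uniqueness of the continuation}.---To complete (i), suppose that $p\in{\cal R}$ is nonzero and that $p[n]\equiv0$ for infinitely many positive integers $n$. Use (\ref{PV}) to write $p=b_0+b_1\sigma''$, with $b_0,b_1$ free of $\sigma''$. Then
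\[
{\cal N}=t^2b_0^2-b_1^2\,(\sigma-t\sigma')\left[\sigma-t\sigma'+4\sigma'(\sigma'+n)\right]
\]
vanishes on the same functions $\sigma_n$. The right side of (\ref{PV}) contains the factor $\sigma-t\sigma'$ exactly once, so it is not a square. Hence ${\cal N}\neq0$. Clear denominators, and let ${\cal N}_d(n,t;\sigma,\sigma')$ be the nonzero homogeneous part of lowest degree $d$ in $(\sigma,\sigma')$.

For positive integer $n$, the one-site model (\ref{sigma}) is proportional to the integral \cite{VZ}
\[
e^{ns}\int_{[0,1]^n}\prod_{i<j}(y_i-y_j)^2\prod_je^{-ty_j}\,dy_j .
\]
By (iv) and $D_n(\infty)=1$, $D_n(t)$ is then the probability that the $n\times n$ Laguerre unitary ensemble has no eigenvalue above $t$, as in Ref.~\cite{K}. It is a polynomial in $t$ and $e^{-t}$. Inclusion and exclusion give
\[
\sigma_n=\rho\,e^{-t}+{\cal O}(t^Ce^{-2t}),\qquad\sigma_n'=(\rho'-\rho)\,e^{-t}+{\cal O}(t^Ce^{-2t}),\qquad
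\rho(t)=t\sum_{j<n}L_j(t)^2,
\]
where $L_j$ are the Laguerre polynomials. Their recurrence relations imply $\rho'-\rho=nL_nL_{n-1}$, which has only simple zeros. So the zeros of $\rho$ are at most double. As $\rho$ has degree $2n-1$, the rational function $\rho'/\rho-1$ has at least $n$ distinct poles.

The coefficient of $e^{-dt}$ in ${\cal N}[n]$ must vanish. Hence $\rho'/\rho-1$ is a root of the polynomial $X\mapsto{\cal N}_d(n,t;1,X)$, which is nonzero for all but finitely many $n$. A root can have poles only where the leading coefficient vanishes. The number of such $t$ is bounded independently of $n$. This contradiction completes the proof of the Theorem. $\square$

{\it Eigenvalues and the thermodynamic limit}.---The replica limit gives access to more than averages at two energies on a finite graph.

{\bf Corollary.} (i) {\it On every finite graph, the eigenvalues of (\ref{model}) at $\lambda=1$ converge in law to a point process as $N\to\infty$. Its law is determined by the values $Z^O_0(s)$ at any one $s>0$.}

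(ii) {\it Let an infinite graph have finite degrees and $\bar g<\infty$, as ${\mathbb Z}^d$ with constant conductance does. Fix $O$ and $\re s>0$. Then $Z^O_0(s)$ converges along every exhaustion by finite induced subgraphs. The limit is given by (\ref{sum}), with each $f_m$ computed on any such subgraph containing the $(m+1)$-neighbourhood of the sites of $O$.}

{\it Proof.} (i) The Taylor coefficients of $\tr G(z)$ at $z_\pm$ are linear combinations of observables, so their joint moments converge by (\ref{replim}). The $j$th coefficient is bounded by $s^{-j}|\tr G(z_+)|$, which has uniformly Gaussian tails by Lemma 1. The limiting moments therefore determine a law. Herglotz functions that are bounded at $z_+$ form a compact family, so $-\tr G$ converges in law, locally uniformly in the upper half-plane. The representing measure of a Herglotz function depends continuously on it in the vague topology. Here that measure counts the eigenvalues.

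(ii) At $n=0$ the expansion of ${\cal L}^mO$ creates no new traces, so every cycle of $\pi$ contains a projector from $O$. At $\lambda=0$ the resolvent is diagonal in the sites. Read the cycles in turn, each from one of its projectors. When a pair $e_{ij},e_{ji}$ is first met, one of its two sites is fixed by what precedes it. The sum over the other site costs at most $\bar g$.

Thus $Z_m$ depends only on the stated neighbourhood, and $\bar g^m$ replaces $(\nu\bar g)^m$ in its bound. The constants of Lemma 1 do not depend on $\nu$. So (\ref{entire}) holds at $\lambda=0$ uniformly in the volume, and $\sum_mf_m(\theta)/m!$ converges along the exhaustion. The case $m=0$, $\lambda=1$ of (\ref{key}) is also uniform in the volume when $n=0$. It bounds this sum by $C_ae^{a\theta}$ for each $a>0$. Dominated convergence in (\ref{sum}) finishes the proof. $\square$

We close with three remarks.

(i) As $n\to0$, the invariants (\ref{inv}) tend to $1$, $2e^{-t}-1$ and $-8e^{-t}$. Each $Z_m$ then becomes a polynomial in $1/t$ and $e^{-t}$. The exponentials oscillate at real frequencies and are invisible to an expansion in $1/t$. In the time domain, each $f_m$ is a piecewise polynomial with breaks at multiples of the one-site Heisenberg time $\theta=2$.

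(ii) The Theorem explains an asymmetry between the two kinds of replicas in this model. The fermionic integrals determine $p_m$, and through (iv) they determine the bosonic integrals. The uniqueness statement is false for negative integers, where $\sigma_n\equiv0$. In (\ref{example}), setting $\sigma=0$ before letting $n\to0$ loses exactly the term $e^{-t}$. This is the failure of bosonic replicas found in Ref.~\cite{VZ}.

(iii) The results concern noninteracting particles of the unitary class, at the band centre, with real $n$. The limit $N\to\infty$ is taken before the infinite volume limit. Our estimates are not uniform as $\re s\to0$, so they do not decide questions of localisation.

\end{document}
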